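# Tight Convergence Rates for Simple Parameter-Free Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad++ and Adam++ set their learning rate to the largest root-mean-square distance travelled from the initialization. When the iterates stay bounded, their convex guarantees have order $T^{-1/2}$. These guarantees, however, contain a factor $1/\eta_0$, where $\eta_0$ is the small initial learning rate. We determine how much of this factor can be removed when the dimension is at least proportional to $T$. For small $\eta_0$ and up to logarithmic factors, the worst-case rate is $T^{-1/4}$ for AdaGrad++ and $T^{-3/8}$ for the AMSGrad form of Adam++. The lower bounds use exact gradients of a convex Lipschitz function, and the learning rate never leaves its initial value. The matching upper bounds allow stochastic gradients. All results allow constant or decaying momentum.

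## 1 Introduction

AdaGrad (Duchi et al., 2011) and Adam (Kingma and Ba, 2015) rescale each coordinate of the gradient, but they still need a scalar learning rate. On convex problems this should be comparable to the coordinate-wise distance $D$ to a solution. Choosing it too small by a factor $\kappa$ multiplies the usual error bound by $\kappa$.

Parameter-free methods aim to reduce this penalty to a logarithm. DoG (Ivgi et al., 2023) does so for SGD with bounded iterates by tracking the distance from the initialization. Tao et al. (2024) combined this idea with entry-wise scaling to obtain AdaGrad++ and Adam++, and derived $T^{-1/2}$ rates for bounded iterates. Their bounds retain the full penalty $\kappa=D/\eta_0$. The analogy with DoG suggests that a finer analysis might remove it.

We show that only part of the penalty can be removed, and we identify that part.

**Table 1.** Optimality gap under bounded iterates, in units of $GD\sqrt{d/T}$ and up to logarithms. Here $G$ bounds the gradients and $d$ is the dimension.

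| | AdaGrad++, Adam++ (Case 1) | Adam++ (Case 2) |
|---|---|---|
| Upper bound, Tao et al. (2024) | $\kappa$ | $\kappa$ |
| Upper bound, this paper | $\min\{\kappa,\sqrt d,T^{1/4}\}$ | $\min\{\kappa,\sqrt d,T^{1/8}\}$ |
| Lower bound for $d\ge CT$, this paper | $\min\{\kappa,T^{1/4}\}$ | $\min\{\kappa,T^{1/8}\}$ |

Our contributions are as follows.

- For AdaGrad++ and its momentum version, the factor $1/\eta_0$ is necessary until $\kappa$ reaches $T^{1/4}$, where the penalty saturates. Below this threshold, the worst-case bound is that of AdaGrad with the mistuned learning rate $\eta_0$.
- For the AMSGrad form of Adam++, the penalty saturates at $T^{1/8}$.
- The loss comes from the order of the norm and the running maximum in the learning rate. Exchanging them leaves only a logarithmic penalty under the same assumptions.

**Notation.** Powers, products, quotients, absolute values, maxima and inequalities of vectors are entry-wise, with $0/0=0$. The all-ones vector is $\mathbf 1$. The *positive mass* of a vector is the sum of its positive entries, and its *negative mass* is the sum of the absolute values of its negative entries. Constants $c,C>0$ may change between occurrences and depend only on $\beta_1,\beta_2,\lambda$.

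## 2 Review of existing guarantees and preview of the results

Fix $\eta_0>0$, $\delta\ge0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1]$. Put $\beta_{1t}=\beta_1\lambda^t$ and $m_{-1}=v_{-1}=0$. Given gradients $g_t$, Adam++ performs

$$
\begin{aligned}
&\eta_t=\max\{\eta_{t-1},\|x_t-x_0\|_2/\sqrt d\}\quad(t\ge1),\qquad m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
&h_t=\delta\mathbf 1+s_t,\qquad u_t=m_t/h_t,\qquad x_{t+1}=x_t-\eta_tu_t .
\end{aligned}\tag{1}
$$

There are two choices of $s_t$.

- **Case 1:** $s_t=(\sum_{k\le t}g_k^2)^{1/2}$. AdaGrad++ is this case with $\beta_1=0$.
- **Case 2:** $s_t=\sqrt{(t+1)\hat v_t}$, where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max_{k\le t}v_k$.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is convex with a minimizer $x^*$. The conditional mean $\nabla_t$ of $g_t$ given the past belongs to $\partial f(x_t)$, and $\|g_t\|_2\le l(x_t)$ for a continuous function $l$.

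For $G>0$ and $D\ge\eta_0$, define the stability event

$$
\mathcal S=\{l(x_t)\le G\text{ and }\|x_t-x^*\|_\infty\le D\text{ for all }t\le T\}\cap\{\|s_T\|_2\le G\sqrt{T+1}\}.
$$

The last condition is automatic in Case 1. In Case 2 it corresponds to the hypothesis of Corollary 4.2 of Tao et al. Write

$$
B=GD\sqrt{d/T},\qquad \kappa=D/\eta_0 .
$$

Tuned AdaGrad with bounded iterates has error $O(B)$. For small $\delta$, Theorems 3.2 and 4.1 of Tao et al. give $\tilde O(\kappa B)$ on $\mathcal S$. Here we read their $\log(\eta_T/\eta_0)$ as $1+\log(\eta_T/\eta_0)$, as in the lemma from which it comes. Their corollaries absorb $1/\eta_0$ into the constant.

**Preview of the construction.** On a linear function the iterates move away and $\eta_t$ grows quickly. A hard instance must therefore keep the gradients pointing towards a distant solution while the iterates stay near $x_0$.

Entry-wise scaling makes this possible. Tiny gradients push a fresh coordinate a distance $r\eta_0$ away from the solution. Much larger gradients then bring it back. The gradients have a large sum, but the net displacement is almost zero. Staggering these excursions produces a wave across the coordinates, and the root-mean-square displacement stays below $\eta_0$. The main task is to shape the wave so that all its gradients come from one convex function.

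## 3 AdaGrad++: the rate is $T^{-1/4}$

This section treats Case 1, which includes AdaGrad++.

### 3.1 Lower bound

Call $f$ a *stalling instance* if it has the following properties.

- It is convex, piecewise linear and $G$-Lipschitz in $\ell_2$, with a unique minimizer $x^*$.
- It is differentiable at the iterates $x_0,\dots,x_T$ of (1), run with exact gradients.
- The run satisfies $\mathcal S$ with $l\equiv G$, and $|x_t-x^*|\le\frac32|x_0-x^*|$ for all $t\le T$.
- The learning rate never changes: $\eta_T=\eta_0$.

**Theorem 3.1.** Consider Case 1. Let $d\ge CT$, $0\le\delta\le G/\sqrt d$ and $\rho:=\min\{\kappa,T^{1/4}\}\ge C$. There is a stalling instance such that

$$
f(x)-f(x^*)\ge cB\,\frac{\rho}{\log\rho}\qquad\text{for every }x\in\operatorname{conv}\{x_0,\dots,x_T\}.
$$

The bound covers the best iterate and every averaging rule. The instance satisfies the distance conditions assumed by Tao et al., so the loss is not caused by unstable iterates.

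The instance is also easy for other methods. It has $\|x_0-x^*\|_2=\sqrt dD/2$, so D-Adaptation (Defazio and Mishchenko, 2023) and tamed DoG (Ivgi et al., 2023) attain error $\tilde O(B)$ on it.

### 3.2 Convergence guarantee

For $p\in(0,1)$, put $\Lambda=\log(e\kappa)+\sqrt{\log(2/p)}$.

**Theorem 3.2.** Consider Case 1 under Assumption 2.1, with $0\le\delta\le G\sqrt{T/d}$. With probability at least $1-p-\mathbb P(\mathcal S^c)$,

$$
\frac1T\sum_{t<T}\big(f(x_t)-f(x^*)\big)\le CB\big(\min\{\kappa,\sqrt d,T^{1/4}\}+\Lambda\big).
$$

Suppose that $d\ge CT$ and $T^{1/4}\le\kappa\le\operatorname{poly}(T)$. By the two theorems, the worst-case error under stability is $\tilde\Theta(GD\sqrt d\,T^{-1/4})$.

## 4 Adam++: the rate is $T^{-3/8}$

In Case 2 a coordinate moves by at most $C\eta_t/\sqrt{t+1}$ per step. Excursions take longer, and this changes the exponent.

### 4.1 Lower bound

**Theorem 4.1.** Consider Case 2. Let $d\ge CT$, $0\le\delta\le G/\sqrt d$ and $\rho:=\min\{\kappa,T^{1/8}\}\ge C$. There is a stalling instance such that

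$$
f(x)-f(x^*)\ge cB\rho\qquad\text{for every }x\in\operatorname{conv}\{x_0,\dots,x_T\}.
$$

The instance has $\|s_T\|_2\le G\sqrt T$. Thus the loss is not due to the running maximum inflating $\|s_T\|_2$.

### 4.2 Convergence guarantee

**Theorem 4.2.** Consider Case 2 under Assumption 2.1, with $0\le\delta\le G\sqrt{T/d}$. With probability at least $1-p-\mathbb P(\mathcal S^c)$,

$$
\frac1T\sum_{t<T}\big(f(x_t)-f(x^*)\big)\le CB\big(\min\{\kappa,\sqrt d,T^{1/8}\Lambda^{1/4}\}+\Lambda\big).
$$

For $d\ge CT$ and $T^{1/8}\le\kappa\le\operatorname{poly}(T)$, the worst-case error under stability is therefore $\tilde\Theta(GD\sqrt d\,T^{-3/8})$.

The two exponents have a common form. Let $A$ be the sum of the bounds on $\|u_t\|_\infty$ over the run. It has order $T$ in Case 1 and $\sqrt T$ in Case 2. In both cases the penalty saturates at $A^{1/4}$.

## 5 Conclusion

In high dimension, the guarantees of AdaGrad++ and Adam++ can be improved to the bounds in Table 1 and no further, up to logarithms. Neither method attains the $T^{-1/2}$ rate with a logarithmic dependence on $\eta_0$, even with exact gradients and bounded iterates. The cause is that the distance estimate forgets a coordinate once it returns to its starting value.

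# Appendix

## A Related work

**Parameter-free optimization.** The closest work is Tao et al. (2024), whose algorithms and assumptions we use. Ivgi et al. (2023) give an example in which the DoG distance estimate becomes too large. In our examples the estimate stays too small. Defazio and Mishchenko (2023) analyze a coordinate-wise method with a different estimate, based on dual averaging. Carmon and Hinder (2024) prove algorithm-independent stochastic lower bounds, in which an unknown distance alone costs at most logarithmic factors.

**Lower bounds for adaptive methods.** Orabona and Pál (2018) use an excursion and return to defeat scale-free mirror descent in online learning. Their iterates travel far, and their gradients need not come from one function. Reddi et al. (2018) exhibit nonconvergence of Adam and introduce the maximum used in Case 2. Ou and Wang (2026) give one-dimensional stochastic lower bounds for AdaGrad. Besançon and Le (2026) show that diagonal AdaGrad can diverge under generalized smoothness. These results do not concern distance-based learning rates.

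**Techniques.** Interpolating gradients by a maximum of affine functions is classical; see Taylor et al. (2017). Using a fresh coordinate at each step goes back to Nemirovski and Yudin (1983). Step 1 of Appendix E adapts the difference-of-squares argument of Ivgi et al. (2023). Lemma F.2 follows Alacaoglu et al. (2020). Step 3 compares an iterate with earlier iterates, an idea from last-iterate analysis (Shamir and Zhang, 2013; Zamani and Glineur, 2023).

## B Further discussion

The following change costs one more stored vector and removes the polynomial penalty.

**Proposition B.1.** In either case, replace the learning rate by

$$
\eta_t=\max\Big\{\eta_0,\ \big\|\max_{k\le t}|x_k-x_0|\big\|_2/\sqrt d\Big\}.
$$

Then Theorems 3.2 and 4.2 hold with right-hand side $CB\Lambda$, where $\mathcal S$ refers to the modified run.

Our upper bounds apply to the uniform average by Jensen's inequality. Tao et al. instead output the $\eta_t$-weighted average of $x_0,\dots,x_{\tau-1}$, where $\tau\le T$ maximizes $\sum_{t<\tau}\eta_t/\eta_\tau$. By Lemma 3 of Ivgi et al. (2023), this maximum is at least $e^{-1}\big(T/(1+\log(\eta_T/\eta_0))-1\big)$. Since all gaps are nonnegative, our bounds cover that output with an extra factor $C\Lambda$ when $T\ge4\Lambda$.

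## C Proof of Theorem 3.1

In all proofs, $\beta=\beta_1$ and, by translation, $x_0=0$.

### C.1 From gradient sequences to convex functions

A *script* is a sequence $g_0,\dots,g_T$. Its *path* $x_0,\dots,x_T$ is obtained from (1) with $\eta_t\equiv1$. Its *margins* are

$$
\mu(t,k)=\langle g_t,x_t-x_k\rangle,\qquad k\ne t.
$$

Coordinates evolve independently. Hence scripts can be stacked on disjoint coordinates, and their margins add. Scaling $\delta$ and all gradients by the same positive number leaves the path unchanged. Put $K=\kappa/2$.

**Lemma C.1.** Let $r>0$. Suppose that for every stabilizer $\delta'\in[0,T^{-1/2}]$ there is a script with the following properties, for constants $C_1\ge1$ and $c>0$.

- **(P1)** Its dimension is at most $C_1T$, and $\|s_T\|_2\le C_1\sqrt T$. For all $t$, we have $\|g_t\|_2\le C_1$, $\|x_t\|_2\le C_1\sqrt T$ and $\|x_t\|_\infty\le K/2$.
- **(P2)** There are numbers $f_t$ with $f_k>f_t+\langle g_t,x_k-x_t\rangle$ for all $k\ne t$.
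- **(P3)** $\langle g_t,x_k+K\mathbf 1\rangle\ge cKr$ for all $t,k$.

If $d\ge C_1^2T$ and $\delta\le G/\sqrt d$, there is a stalling instance whose gap is at least $c'Br$ on the convex hull of the iterates.

*Proof.* Let $J=\lfloor d/(C_1^2T)\rfloor$ and $\zeta=G/(C_1\sqrt J)$. Then $\delta'=\delta/\zeta\le T^{-1/2}$. Stack $J$ copies of the script and pad with zeros to dimension $d$. Multiply the gradients by $\zeta$ and the path by $\eta_0$, obtaining $\tilde g_t$ and $\tilde x_t$.

By (P1), $\|\tilde g_t\|_2\le G$, $\|\tilde s_T\|_2\le G\sqrt T$, $\|\tilde x_t\|_2\le\eta_0\sqrt d$ and $\|\tilde x_t\|_\infty\le D/4$. Define

$$
x^*=-\tfrac D2\mathbf 1,\qquad \ell_t(x)=J\zeta\eta_0f_t+\langle\tilde g_t,x-\tilde x_t\rangle,\qquad \Phi=\max_{t\le T}\ell_t .
$$

By (P3), every $x$ in the convex hull of the $\tilde x_k$ satisfies

$$
\ell_t(x)-\ell_t(x^*)\ge\Delta:=cJ\zeta\eta_0Kr\ge c'Br
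$$

for all $t$. Hence $\Phi(x)\ge\Phi(x^*)+\Delta$ on that hull. Set

$$
f(x)=\max\big\{\Phi(x),\ \Phi(x^*)+\min\{G,\Delta/D\}\,\|x-x^*\|_\infty\big\}.
$$

This function is convex, piecewise linear and $G$-Lipschitz, and $x^*$ is its unique minimizer. By (P2) and $\|\tilde x_t-x^*\|_\infty\le3D/4$, the only active piece at $\tilde x_t$ is $\ell_t$. By induction, (1) applied to $f$ visits the points $\tilde x_t$ and keeps $\eta_t=\eta_0$. ∎

Each of our scripts has three parts.

- The *wave* performs the excursions. Its margins are bounded below.
- The *buffer* has positive margins, which make the margins of these two parts together nonnegative.
- The *clock* supplies positive mass until the wave has formed. Its coordinates are identical and receive positive, strictly decreasing gradients.

This structure gives (P2). The position and the gradient of a clock coordinate both decrease strictly, so they lie on the graph of the derivative of a strictly convex function. Let $f_t$ be the sum of the values of this function over the clock coordinates. The strict inequalities hold for the clock, and adding nonnegative margins preserves them.

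For the rest of Appendix C, let $\delta\le T^{-1/2}$. Take $r=\lfloor c\rho/\log\rho\rfloor$ with $c$ small, and put $L=\log r$ and $N=r^2$. Then $r^2L\le\sqrt T$. We may assume that $r$ and $K/(rL)$ exceed any required constant.

### C.2 One excursion

Consider one coordinate with constant momentum parameter, equal to $\beta$ if $\lambda=1$ and to $0$ otherwise. At integer *age* $a$ it has position $y(a)$ and receives gradient $F(a)$. It starts at $y(-N)=0$.

Let $\gamma=1/(rL)$ and $b=\varepsilon/L$, where $\varepsilon$ is a small constant chosen below. Set

$$
F(-j)=-\gamma/j\quad(1\le j\le N),\qquad F(0)=1,\qquad F(a)=b/\sqrt a\quad(1\le a\le n),
$$

and $F=0$ elsewhere. Here $n$ is the first nonnegative age with $y(n+1)\le2/(1-\beta)$.

*Ascent.* At age $-j$ we have $(1-\beta)\gamma/j\le-m\le\gamma/j$ and

$$
\gamma^2\Big(\frac1j-\frac1{N+1}\Big)\le s^2\le\frac{2\gamma^2}j .
$$

Also $\delta\le\gamma/r\le\gamma/\sqrt j$. With $c_0=(1-\beta)/3$, the upward step therefore lies between $c_0j^{-1/2}$ and $j^{-1/2}+(N+1-j)^{-1/2}$. Summing gives

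$$
y(0)-y(-j)\ge c_0\sqrt{\min\{j,N\}},\qquad c_0r\le y(0)\le4r.\tag{2}
$$

*Descent.* The momentum at age $0$ is at least $1-\beta-\gamma>0$, and it stays nonnegative afterwards. For $0\le a\le r^3$ we have $1\le h\le2$. Thus the downward step at age $1\le a\le\min\{n,r^3\}$ is at least $(1-\beta)b/(2\sqrt a)$. By (2), it follows that $n\le C(r/b)^2\le r^3$.

The total descent from age $n$ onwards is at most $1/(1-\beta)$. Hence $y\ge0$ everywhere, and $y(a)\le C$ for $a>n$. By Lemma F.1(i), the downward steps satisfy

$$
0\le y(a)-y(a+1)\le\sum_{i=0}^a\beta^{a-i}F(i)\le\beta^a+\frac{Cb}{\sqrt{a+1}}\qquad(a\ge0).\tag{3}
$$

For large $r$, (2) and (3) give $n>N$ and $y(a)\ge y(0)/2$ for $0\le a\le N$. Moreover,

$$
cr\le\sum_{a\ge0}F(a)\le Cr,\qquad\sum_{a<0}|F(a)|\le3/r,\qquad\sum_aF(a)^2\le2.\tag{4}
$$

The first lower bound follows by summing the middle inequality of (3). The other bounds follow from the definition of $F$ and the bound on $n$.

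**Lemma C.2.** If $\varepsilon$ is small enough, then for all integers $j\ge1$ and $M\ge0$,

$$
\sum_{a=0}^MF(a)\big(y(a)-y(a-j)\big)\ge0 .
$$

*Proof.* The difference $y(a)-y(a-j)$ is nonincreasing for $0\le a\le j$ and nonpositive for $a\ge j$. The partial sums therefore first rise and then fall. It suffices to show that the full sum $Q$ is nonnegative.

Suppose first that $j\le17N$. Write each difference as its ascent minus its descent, and let $q=\min\{j,N\}$. By (2), each age $0\le a\le q/2$ has ascent at least $c_0\sqrt{q/2}$. These ages have total $F$-weight at least $(1+b\sqrt q)/2$. So the ascents contribute at least $c(\sqrt j+bj)$.

By (3), the descents contribute at most

$$
\sum_{a=1}^n\frac b{\sqrt a}\sum_{i=\max\{a-j,0\}}^{a-1}\Big(\beta^i+\frac{Cb}{\sqrt{i+1}}\Big)
\le Cb\sqrt j+Cb^2j\sum_{a=1}^n\frac1a\le C\varepsilon(\sqrt j+bj).
$$

For the geometric term we exchanged the sums. For the other term we bounded the inner sum of $(i+1)^{-1/2}$ by $2j/\sqrt a$. The last inequality uses $n\le r^3$. These constants do not depend on $\varepsilon$, so $Q\ge0$ for small $\varepsilon$.

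Now suppose that $j>17N$. Reindexing gives

$$
Q=\sum_{a\ge0}\big(F(a)-F(a+j)\big)y(a)-\sum_{a=-N}^{-1}F(a+j)y(a).
$$

Every term of the first sum is nonnegative. We have $F(a)\ge b/r$ for $1\le a\le N$, and $F(a+j)\le b/(4r)$ for $a\ge-N$. Hence $Q\ge N(b/r)\,y(0)\,(3/8-1/4)\ge0$. ∎

### C.3 The script

**Wave.** Use coordinates $2N\le i\le T+N$, with $g_{t,i}=F(t-i)$. If $\lambda=1$, then $x_{t,i}=y(t-i)$. If $\lambda<1$, then $|m_t-g_t|\le2\lambda^ts_t$, and all gradients vanish before time $N$. In that case

$$
|x_{t,i}-y(t-i)|\le2\lambda^N/(1-\lambda)\le r^{-2}.
$$

First compute $\mu(t,k)$ with the positions $y(t-i)$. The nonnegative ages contribute a nonnegative amount, by Lemma C.2 if $k<t$ and by monotonicity if $k>t$. The negative ages contribute at least $-(3/r)(4r)=-12$. By (4), the position errors cost at most $C/r$. All margins are therefore at least $-13$.

At any time, at most $N+n+1$ coordinates are on an excursion, and the others are bounded by $C$. Thus

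$$
\|x_t\|_\infty\le5r,\qquad\|x_t\|_2^2\le C(r^4L^2+T)\le CT.
$$

By (4), $g_t$ has positive mass at least $cr$ once $t\ge t_*:=2N+n$.

**Buffer.** Let $g_t=e_t-\theta e_{t+1}$, where $e_0,\dots,e_{T+1}$ are the standard basis vectors and $\theta>0$ is a small constant. By Lemma F.1(iii), $\|x_t\|_\infty\le2/(1-\beta)$. Since $x_{k,i}=0$ for $k<i$,

$$
\mu(t,k)=x_{t,t}-x_{k,t}+\theta x_{k,t+1}.
$$

For $k<t$ this equals $x_{t,t}\ge(1-\beta)\theta/2$. For $k>t$ it is at least $(1-\beta-\theta)/3-2\theta/(1-\beta)$. For small $\theta$, all margins exceed a positive constant. Take a constant number of copies, enough to make the margins at least $13$.

**Clock.** Use $N$ coordinates with gradient $q_t/r$. Choose $q_t$ strictly decreasing, in $[1,2]$ for $t<t_*$ and in $(0,1/T]$ afterwards. By Lemma F.1(iii), each coordinate moves by at most $C\sqrt{t_*}\le CrL$. The squared Euclidean norm of the position is at most $Cr^4L^2\le CT$. The positive mass is at least $r$ for $t<t_*$.

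The stacked script satisfies (P1) and (P2). Every $g_t$ has positive mass at least $cr$ and negative mass at most $C$. All entries of $x_k+K\mathbf 1$ lie in $[K/2,3K/2]$, so (P3) holds for large $r$. Lemma C.1 proves the theorem. ∎

## D Proof of Theorem 4.1

We build a script for $\delta\le1$, in dimension at most $CT$, with entries bounded by $C$. Dividing the gradients and $\delta$ by $\sqrt T$ then gives the normalization of Lemma C.1, including its bounds on $g_t$ and $s_T$. Before this division, (P3) needs right-hand side $cKr\sqrt T$.

Take $r=\lfloor c\rho\rfloor$ with $c$ small. Then $r^8\le T$, and we may assume that $r$ and $K/r$ are large. Put

$$
t_1=\lfloor T/r^2\rfloor\ge r^6,\qquad\tau_t=\sum_{k=1}^tk^{-1/2}.
$$

For $t\ge t_1$ we have $\tau_{t+1}-\tau_t\le r^{-3}$.

### D.1 The wave

Let $n=6+r(r-6)$. We define $F$ and a continuous function $y$ of a real age $a$. Both vanish outside $[-r,n)$.

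| Phase | Ages | $F(a)$ | Slope of $y$ |
|---|---|---|---|
| Ascent | $[-r,0)$ | $-r^{-2}$ | $1$ |
| Fast descent | $[0,6)$ | $1$ | $-1$ |
| Slow descent | $[6,n)$ | $1/r$ | $-1/r$ |

Let $i_0=\lceil\tau_{t_1+1}\rceil+r$. Use integer coordinates $i_0\le i\le2\sqrt T+r$, with $g_{t,i}=F(\tau_t-i)$. These gradients vanish for $t\le t_1$.

**Lemma D.1.** The error $x_{t,i}-y(\tau_t-i)$ has absolute value at most $2$. Between any two times at which the age is nonnegative, it changes by at most $Cr^{-2}$.

*Proof.* Let $\nu=r^{-2}$ during the ascent and $\nu=1$ afterwards. Count the final rest as a fourth phase. At the $j$-th step of any phase, $|m-F|\le2\nu\beta^j$. In the first two phases, $\nu^2(1-\beta_2^j)\le\hat v\le\nu^2$. The second phase lasts at least $r^3$ steps, so afterwards $1-\beta_2^{r^3}\le\hat v\le1$.

Summing these errors shows that replacing $u_t$ by $F/(\delta+\nu\sqrt{t+1})$ costs at most $Cr^{-3}+Cr\beta_2^{r^3}\le Cr^{-3}$ in total.

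Next drop $\delta$. The relative change of a step is at most $1/(\nu\sqrt{t+1})$. This is at most $1/r$ in the ascent and at most $r^{-3}$ afterwards. The resulting errors are at most $1+r^{-4}$ and $Cr^{-2}$, respectively.

The remaining increments $-(F/\nu)(\tau_{t+1}-\tau_t)$ form a Riemann sum of $y'$. This function has four bounded jumps and the mesh is at most $r^{-3}$, so the last error is at most $Cr^{-3}$. ∎

**Lemma D.2.** All margins of the wave are at least $-C$.

*Proof.* Classify the coordinates by their phase at time $t$. Their ages have spacing one. At most $r$ are ascending, at most six are descending fast, and at most $r^2$ are descending slowly.

The ascending coordinates contribute at least $-(r+4)/r$. If $k>t$, Lemma D.1 and the monotonicity of $y$ on $[0,\infty)$ show that the others contribute at least $-C/r$.

Let $k<t$ and put $j=\tau_t-\tau_k$. A fast coordinate has $y(a)\ge r-6$ and $y(a-j)\le r+6-\min\{j,r\}$. It therefore contributes at least $\min\{j,r\}-16$. If there are no slow coordinates, we are done. Otherwise all six fast coordinates are present, and it suffices to bound the slow contribution below by $-6\min\{j,r\}-C$.

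*Suppose $j\le r$.* Each slow coordinate with $a-j\ge6$ contributes at least $-(j/r+Cr^{-2})/r$. There are at most $r$ other slow coordinates. Each has $y(a)\ge r-7$ and contributes at least $-11/r$. The total is at least $-j-C$.

*Suppose $j>r$.* List the slow ages as $a_1<a_2<\cdots$, so that $a_q<6+q$. At most $r+6$ of the shifted ages $a_q-j$ lie in $[-r,6)$, and $y\le r$ there. Among the shifted ages that are at least $6$, the $q$-th smallest exceeds $a_q-1$. Its $y$-value is thus at most $y(a_q)+1/r$. Consequently,

$$
\sum_q\big(y(a_q-j)-y(a_q)\big)\le r(r+6)+r\le2r^2.
$$

The position errors add at most $4r^2$. The slow contribution is therefore at least $-6r$. ∎

At most $2r^2$ coordinates have $y\ne0$ at any time, so $\|x_t\|_2^2\le C(r^4+\sqrt T)\le C\sqrt T$. Stack $\lceil\sqrt T\rceil$ copies. The result has the following properties.

- Its margins are at least $-C\sqrt T$, and they vanish for $t\le t_1$.
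- Its path satisfies $\|x_t\|_2^2\le CT$ and $\|x_t\|_\infty\le r+2$.
- Its negative mass is at most $2\sqrt T/r$.
- Its positive mass is at least $r\sqrt T$ once $\tau_t\ge i_0+n$.

### D.2 The buffer and the clock

**Buffer.** Let $P\in[T+2,2T+4]$ be a power of two. Take orthogonal rows $\sigma_0=\mathbf 1,\sigma_1,\dots,\sigma_{T+1}\in\{\pm1\}^P$ of a Hadamard matrix. With $M=2/\sqrt{1-\beta_2}$, set

$$
g_0=M\mathbf 1,\qquad g_t=0\quad(0<t<t_1),\qquad g_t=\sigma_t-\sigma_{t+1}\quad(t_1\le t\le T).
$$

Then $\hat v_t\equiv4$, so we may regard $h_t=\delta+2\sqrt{t+1}$ as a scalar. The partial sums of $g_t$ are bounded entry-wise. By identity (7) and summation by parts, so are those of $m_t$. A second summation by parts gives $\|x_t\|_\infty\le C$.

Write $x_k=\sum_j\xi_{k,j}\sigma_j$. For $j>t_1$, component $j$ receives gradient $-1$ at time $j-1$ and $+1$ at time $j$. Hence $\xi_{k,j}=0$ for $k<j$, and $\xi_{j,j}=(1-\beta_{1,j-1})/h_{j-1}$. Its momentum at time $j$ is

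$$
\chi_j=1-\beta_{1j}-\beta_{1j}(1-\beta_{1,j-1})\ge(1-\beta)^2 .
$$

For $k>j$ it follows that

$$
\frac{\chi_j}{h_j}\le\xi_{j,j}-\xi_{k,j}\le\frac{\chi_j}{(1-\beta_{1j})h_j},
\qquad
\xi_{k,j}\ge-\frac{\beta_{1,j-1}-\beta_{1j}}{(1-\beta)h_j}\ge-\frac{(1-\beta)^2}{2h_j}.
$$

The last inequality holds because $t_1$ is large.

For $t\ge t_1$, orthogonality gives $\mu(t,k)=P(\xi_{t,t}-\xi_{k,t}+\xi_{k,t+1})$. If $t>t_1$, this is at least $P(1-\beta)^2/(2h_t)\ge c\sqrt T$ for every $k\ne t$. If $t=t_1$, it is zero for $k<t$ and positive for $k>t$. If $t<t_1$, the margins are nonnegative, since $g_t=0$ unless $t=0$, and $\xi_{k,0}\le0$. A constant number of copies therefore offsets the margins of the wave.

We also need the buffer's contribution to (P3). For $t\ge t_1$ we have $\langle g_t,\mathbf 1\rangle=0$ and $|\langle g_t,x_k\rangle|\le CP/\sqrt{t_1}\le Cr\sqrt T$. For $t<t_1$ the contribution is nonnegative.

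**Clock.** Use $T$ coordinates with strictly decreasing gradients $q_t$. Let $q_0=M$. For $t\ge1$, choose $q_t\in[r/\sqrt T,2r/\sqrt T]$ while $\tau_t<i_0+n$, and $q_t\in(0,1/T]$ afterwards. Again $\hat v_t\equiv4$. Since $i_0+n\le C\sqrt T/r$, Lemma F.1(iii) bounds each displacement by $C$. The positive mass is at least $r\sqrt T$ while $\tau_t<i_0+n$.

The stacked script satisfies (P1) and (P2) after normalization. Finally, for large $r$ and $K$,

$$
\langle g_t,x_k+K\mathbf 1\rangle\ge\frac K2r\sqrt T-\frac{3K\sqrt T}r-Cr\sqrt T\ge\frac K4r\sqrt T .
$$

This gives (P3), and Lemma C.1 proves the theorem. ∎

## E Proofs of Theorems 3.2 and 4.2 and Proposition B.1

Put $S=G\sqrt{dT}$, $h_{-1}=0$ and $\theta_t=\eta_t/\eta_{t+1}$. Sums over $t$ run over $0\le t<T$. On $\mathcal S$ we have $\eta_t\le2D$ and $\eta_{t+1}\le(1+\|u_t\|_\infty)\eta_t\le C\eta_t$. Together with Lemma F.1, this gives

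$$
\begin{gathered}
\|x_t\|_2\le\sqrt d\,\eta_t,\qquad\|h_T\|_1\le\sqrt d\,\|h_T\|_2\le3S,\\
\sum_t(1-\theta_t)\le\sum_t(\theta_t^{-1}-1)\le C\Lambda,\qquad\sum_t\langle h_t,u_t^2\rangle\le CS .
\end{gathered}\tag{5}
$$

Let $w_t$ be predictable, with $\|w_t\|_\infty\le C$ on $\mathcal S$. Outside an event of probability $p/2$, we have on $\mathcal S$

$$
\Big|\sum_t\langle g_t-\nabla_t,w_t\rangle\Big|\le CS\Lambda.\tag{6}
$$

To see this, multiply each term by the predictable indicator of $\{l(x_t)\le G,\ \|w_t\|_\infty\le C\}$ and apply the Azuma–Hoeffding inequality. We use (6) for at most two sequences, and work on $\mathcal S$ outside their exceptional events.

**Step 1: reduction to one quantity.** For a sequence $z$, define

$$
W(z)=\sum_t\langle h_t-h_{t-1},|z_t|\rangle/\eta_t .
$$

Let $\phi_t=(x_t-x^*)^2-(x^*)^2$. Then $\phi_0=0$ and $|\phi_t|\le2D|x_t|$. The update gives

$$
2\langle m_t,x_t-x^*\rangle=\langle h_t/\eta_t,\phi_t-\phi_{t+1}\rangle+\eta_t\langle h_t,u_t^2\rangle .
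$$

Sum by parts, using (5), the bound $\langle h_{t-1},|x_t|\rangle\le3S\eta_t$, and

$$
\Big|\frac{h_t}{\eta_t}-\frac{h_{t-1}}{\eta_{t-1}}\Big|\le\frac{h_t-h_{t-1}}{\eta_t}+(\theta_{t-1}^{-1}-1)\frac{h_{t-1}}{\eta_t}.
$$

This yields $\sum_t\langle m_t,x_t-x^*\rangle\le DW(x)+CDS\Lambda$.

By Lemma F.2 and (5), replacing $m_t$ by $g_t$ costs at most $CDS$. By (6) with $w_t=(x_t-x^*)/D$, replacing $g_t$ by $\nabla_t$ costs at most $CDS\Lambda$. Convexity now gives

$$
\frac1T\sum_t\big(f(x_t)-f(x^*)\big)\le B\big(W(x)/S+C\Lambda\big).
$$

Since $\|x_t\|_\infty/\eta_t\le\min\{2\kappa,\sqrt d\}$, we have $W(x)\le CS\min\{\kappa,\sqrt d\}$. It remains to bound $W(x)$ in terms of $T$.

**Step 2: a bound on excursions.**

**Lemma E.1.** Suppose that $\|z_t\|_2\le\sqrt d\,\eta_t$ and $z_{t+1}=z_t-\alpha_t\eta_t\omega_t$ with $\alpha_t>0$. Let $A=\sum_t\alpha_t$, and let $E>0$ satisfy $\sum_t\alpha_t\langle h_t,\omega_t^2\rangle\le ES$. Then

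$$
W(z)\le CS\big((AE)^{1/4}+\sqrt\Lambda\big).
$$

*Proof.* Fix $n>0$. Group the times by the values of $\lfloor n^{-1}\sum_{k<t}\alpha_k\rfloor$ and $\lfloor\log_2(\eta_t/\eta_0)\rfloor$. Both are nondecreasing, so there are $J\le A/n+C\Lambda$ intervals. On each interval $[a,b]$ we have $\sum_{k=a}^{b-1}\alpha_k\le n$ and $\eta_b\le2\eta_a$. Thus, for $a\le t\le b$,

$$
|z_t|/\eta_t\le2|z_b|/\eta_b+2\sum_{k=t}^{b-1}\alpha_k|\omega_k| .
$$

Put $\Delta=h_b-h_{a-1}$. The interval contributes to $W(z)$ at most

$$
2\sqrt d\,\|\Delta\|_2+2\sum_{k=a}^{b-1}\alpha_k\langle h_k-h_{a-1},|\omega_k|\rangle
\le2\sqrt d\,\|\Delta\|_2+2\Big(n\|\Delta\|_1\sum_{k=a}^{b-1}\alpha_k\langle h_k,\omega_k^2\rangle\Big)^{1/2}.
$$

Here we used $h_k-h_{a-1}\le\sqrt{\Delta\cdot h_k}$ and the Cauchy–Schwarz inequality.

The vectors $\Delta$ are nonnegative and sum to $h_{T-1}$. Hence $\sum\|\Delta\|_2^2\le\|h_T\|_2^2$ and $\sum\|\Delta\|_1\le\|h_T\|_1$. Applying Cauchy–Schwarz over the intervals gives $W(z)\le CS(\sqrt J+\sqrt{nE})$. Choose $n=\sqrt{A/E}$. ∎

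In Case 1, take $z=x$, $\alpha_t=1$ and $\omega_t=u_t$. Then $A=T$, and (5) allows $E=C$. This proves Theorem 3.2.

**Step 3: Case 2.** We apply Lemma E.1 to a moving average. Set $z_0=0$ and

$$
\alpha_t=(t+1)^{-1/2},\qquad z_{t+1}=(1-\alpha_t)z_t+\alpha_tx_t,\qquad\omega_t=(z_t-x_t)/\eta_t .
$$

Then $z_{t+1}=z_t-\alpha_t\eta_t\omega_t$ and $\omega_{t+1}=\theta_t\big((1-\alpha_t)\omega_t+u_t\big)$. Since $\|u_t\|_\infty\le C\alpha_t$, induction gives $\|\omega_t\|_\infty\le C$. It follows that

$$
\|\omega_{t+1}-\omega_t\|_\infty\le C(\alpha_t+1-\theta_t),\qquad
\omega_{t+1}^2\le(1-\alpha_t)\omega_t^2+2u_t\omega_t+C\alpha_t|u_t| .
$$

Pair the second inequality with $h_t$ and sum by parts. Using (5) and $\|m_t\|_1\le G\sqrt d$, we obtain

$$
\sum_t\alpha_t\langle h_t,\omega_t^2\rangle\le CS+2\sum_t\langle m_t,\omega_t\rangle\le CS\Lambda+2\sum_t\langle\nabla_t,\omega_t\rangle .
$$

The last step uses Lemma F.2 and (6) with $w_t=\omega_t$.

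Let $\psi_t=f(z_t)-f(0)$. Two applications of convexity give

$$
\eta_t\langle\nabla_t,\omega_t\rangle\le f(z_t)-f(x_t)\le(\psi_t-\psi_{t+1})/\alpha_t .
$$

For $t\ge1$, the point $z_t$ is a convex combination of $x_0,\dots,x_{t-1}$. At each of these points $f$ has a subgradient of norm at most $G$. Therefore $\|z_t\|_2\le\sqrt d\,\eta_{t-1}$ and $|\psi_t|\le G\sqrt d\,\eta_{t-1}$. Summation by parts yields

$$
\sum_t\langle\nabla_t,\omega_t\rangle\le G\sqrt d\Big(\sqrt T+\sum_{t=1}^{T-1}\big|\theta_{t-1}\sqrt{t+1}-\sqrt t\big|\Big)\le CS\Lambda .
$$

Lemma E.1 thus applies with $A\le2\sqrt T$ and $E=C\Lambda$. Hence

$$
W(x)\le W(z)+CS\le CS\big(T^{1/8}\Lambda^{1/4}+\sqrt\Lambda\big).
$$

This proves Theorem 4.2.

**Step 4: the modified rule.** The rule of Proposition B.1 also satisfies $\eta_t\le2D$, $\eta_{t+1}\le C\eta_t$ and (5), so Step 1 applies. Group the times only by $\lfloor\log_2(\eta_t/\eta_0)\rfloor$.

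On an interval $[a,b]$, every $|x_t|$ is dominated by the single vector $\max_{k\le b}|x_k|$, whose norm is at most $\sqrt d\,\eta_b$. The interval therefore contributes at most $2\sqrt d\,\|h_b-h_{a-1}\|_2$ to $W(x)$. There are at most $C\Lambda$ intervals, so $W(x)\le CS\sqrt\Lambda$. This proves Proposition B.1. ∎

## F Auxiliary lemmas

**Lemma F.1.** For any gradient sequence, $h_t$ is nondecreasing and the following hold.

(i) $m_t=\sum_{k\le t}w_{t,k}g_k$, where $0\le w_{t,k}\le\beta^{t-k}$, $w_{t,t}\ge1-\beta$ and $\sum_kw_{t,k}\le1$.

(ii) $\|u_t\|_\infty\le1$ in Case 1, and $\|u_t\|_\infty\le C/\sqrt{t+1}$ in Case 2.

(iii) $\sum_{t\le T}|u_t|\le(1-\beta)^{-1}\sum_{t\le T}|g_t|/h_t$ and $\sum_{t\le T}h_tu_t^2\le Cs_T$.

*Proof.* Monotonicity and (i) follow from the definitions. For (ii), use $|m_t|\le\max_{k\le t}|g_k|$ and, in Case 2, $(1-\beta_2)g_k^2\le\hat v_t$.

For (iii), insert (i), use $h_t\ge h_k$, and exchange the sums. This proves the first bound. The same argument with $m_t^2\le\sum_k\beta^{t-k}g_k^2$ gives $\sum_th_tu_t^2\le C\sum_tg_t^2/s_t$. Finally, $g_t^2/s_t\le2(s_t-s_{t-1})$ in Case 1, with $s_{-1}=0$, and $g_t^2/s_t\le C\sqrt{\hat v_T/(t+1)}$ in Case 2. ∎

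**Lemma F.2.** If $\|g_t\|_2\le G$ for $t<T$, then any vectors $z_0,\dots,z_T$ satisfy

$$
\Big|\sum_{t<T}\langle g_t-m_t,z_t\rangle\Big|\le C\sum_{t<T}|\langle m_t,z_{t+1}-z_t\rangle|+CG\max_{t\le T}\|z_t\|_2 .
$$

*Proof.* The sequence $\pi_t=\beta_{1t}/(1-\beta_{1t})$ is bounded and nonincreasing, and

$$
g_t-m_t=\pi_t(m_t-m_{t-1}).\tag{7}
$$

The sum in the statement therefore equals

$$
\sum_{t<T}\pi_{t+1}\langle m_t,z_t-z_{t+1}\rangle+\sum_{t<T}(\pi_t-\pi_{t+1})\langle m_t,z_t\rangle+\pi_T\langle m_{T-1},z_T\rangle .
$$

Now use $\|m_t\|_2\le G$. ∎

## G Limitations

The hard functions are nonsmooth and depend on the horizon and the algorithm's parameters. The bounds match up to logarithms for $d\ge CT$ and $\delta\le G/\sqrt d$, and we do not claim sharpness outside this range. Like the rates they improve, our upper bounds assume stability and do not prove it. We do not analyze the variant of Case 2 without the running maximum, which Tao et al. use for language models.

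## References

- A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher (2020). A new regret analysis for Adam-type algorithms. *ICML*.
- M. Besançon and T. Q. Le (2026). On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482.
- Y. Carmon and O. Hinder (2024). The price of adaptivity in stochastic convex optimization. *COLT*.
- A. Defazio and K. Mishchenko (2023). Learning-rate-free learning by D-Adaptation. arXiv:2301.07733.
- J. Duchi, E. Hazan and Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- M. Ivgi, O. Hinder and Y. Carmon (2023). DoG is SGD's best friend: A parameter-free dynamic step size schedule. arXiv:2302.12022.
- D. Kingma and J. Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
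- F. Orabona and D. Pál (2018). Scale-free online learning. *Theoretical Computer Science*.
- W. Ou and X. Wang (2026). Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729.
- S. Reddi, S. Kale and S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.
- Y. Tao, Y. Liu, H. Yuan, X. Zhou, Y. Cao and Q. Gu (2024). Towards simple and provable parameter-free adaptive gradient methods. arXiv:2412.19444.
- A. Taylor, J. Hendrickx and F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*.
- M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv preprint.
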